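# Sharp variance bounds for particle gradients in mixing HMMs, with application to IPA and Score methods

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies linear-cost particle estimators of the log-likelihood gradient in Hidden Markov Models, when the number $n$ of observations grows with the number $N$ of particles. We treat the Infinitesimal Perturbation Analysis (IPA) estimator of Coquelin, Deguest and Munos and its Score counterpart. We assume strong mixing, bounded derivatives, multinomial resampling and, for IPA, a contracting simulator. For every observation record we compute the variance up to an explicit remainder. For stationary ergodic data this gives a lower bound valid for all ratios $n/N$, which is attained, constant included, when $n=o(N^2)$.

As an application, we consider a parameter of the dynamics in a well-specified model. The product of the IPA and Score variance constants is at least the squared Fisher information rate, for every admissible simulator. An example shows that this inequality cannot be improved.

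## 1 Introduction

Consider a hidden Markov model (HMM) whose **state process** is generated from i.i.d. inputs $U_t\sim\nu$ by
$$X_0=F_\mu(\theta,U_{-1}),\qquad X_{t+1}=F(\theta,X_t,U_t).$$
We call $F$ the simulator and write $K$ for the resulting Markov kernel. The **observation process** has conditional density $g(\theta,X_t,\cdot)$. Given a record $y_{1:n}$, we set $G_t(x)\triangleq g(\theta,x,y_t)$ and denote the log-likelihood by $\ell_n$. The symbol $\nabla$ is the derivative in one coordinate of $\theta$, and a prime is the derivative in the state.

Coquelin, Deguest and Munos [CDM09] estimate $\nabla\ell_n$ by an **IPA estimator** $J_n^N$ whose cost is linear in $N$. Their guarantees concern $N\to\infty$ at fixed $n$, whereas their experiments have $n/N$ equal to $1$, $5$ or $10$. They also find that IPA beats the **Score method** for some parameter values and loses for others. We determine how small the variance can be when $n$ and $N$ grow together, and we bound what a better simulator can gain. All results are for multinomial resampling, under the mixing, boundedness and contraction assumptions (A1)–(A2) of Section 3.

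Our first contribution is a **non-asymptotic variance formula** (Proposition 1). For stationary ergodic data, as $n,N\to\infty$, it gives (Proposition 2)
$$\operatorname{Var}(J_n^N)\ \ge\ nV\,\frac{\chi}{1+\chi}\,\Psi\Big((1+\chi)\frac nN\Big)-o(n\tau), \tag{1}$$
where
$$\Psi(x)\triangleq1-\frac{1-e^{-x}}x,\qquad \tau\triangleq\min(1,n/N).$$
Equality holds, up to $o(n\tau)$, when $n=o(N^2)$. The constant $V$ is the posterior variance, per time step, of the functional carried by the particles. The constant $\chi$ is the mean chi-square divergence between the smoothing and predictive distributions.

If $V\chi>0$, the variance is thus equivalent to $V\chi n^2/(2N)$ for $n\ll N$. For $N\ll n\ll N^2$ it is equivalent to $nV\chi/(1+\chi)$, which does not depend on $N$.

Our second contribution is a **trade-off between IPA and Score** (Proposition 3). If the data come from the model and $g$ does not depend on $\theta$, then
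$$V_{\rm IPA}\,V_{\rm Score}\ge\mathcal I^2,$$
where $\mathcal I$ is the Fisher information rate. When $\mathcal I>0$, it follows that IPA can have the smaller constant only if the observations retain less than half of the information in the states. The inequality and the threshold are both sharp.

## 2 Links with other works

The closest result is that of Poyiadjis, Doucet and Singh [PDS11]. For mixing models, they show that the asymptotic variance of the path-based Score estimator grows at least quadratically in $n$. A related computation for the filter derivative, with independent states, is in [DDS15]. Both let $N\to\infty$ first. It is a familiar heuristic that the growth must become linear once the particles share most of their past; see [CP20, Chapter 12] on path degeneracy. We know of no earlier result that gives the variance through this transition. The estimator in [PDS11] is also different from $J_n^N$, and we compute the variance of both.

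The regime $n\asymp N$ has been studied for other quantities. The constant $\chi$ governs the lognormal limit of the likelihood estimator in [BDD14]. Particle genealogies converge, under suitable conditions and after a random time change, to Kingman's coalescent [KJJS20]. The exponential in (1) is a coalescence probability, but we do not use that limit.

Our proof conditions on the particle positions, following the backward interpretation of [DDS10]. Lemma 1 is a version of known bounds from [DDS10, DGMO11, DL13], proved here for completeness. The new step is Lemma 3, which controls the signed weights that $J_n^N$ gives to ancestors.

The proof of Proposition 3 adapts the projection argument behind Stam's inequality [Sta59, Bla65]. A similar complementarity between centred and non-centred parameterizations is exploited in [YM11].

Our bounds do not concern estimators that leave the stored genealogy. Backward sampling [OW17, DC23] reduces the variance by using transition densities or couplings. Fixed lags [OCDM08] and discounting [TAH+24] do so at the price of an additional bias.

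## 3 Sequential Monte Carlo estimators of the gradient

### 3.1 Functionals, assumptions and algorithm

All spaces are standard Borel. Until Section 5, probabilities refer to the algorithm, with the record held fixed.

Describe a path by its **steps** $\xi_1=(U_{-1},U_0,X_1)$ and $\xi_t=(X_{t-1},U_{t-1},X_t)$ for $t\ge2$. Let $Q$ be their law given $y_{1:n}$. We consider functionals
$$Z_t=b_t(\xi_t)+A_t(\xi_t)Z_{t-1},\qquad s_t=\alpha_t(X_t)+\beta_t(X_t)Z_t,\qquad R_n=\sum_{t=1}^ns_t, \tag{2}$$
where $Z_0=0$, $Z_t$ is a column vector and $\beta_t$ is a row vector. We assume that, for some $\varepsilon\in(0,1)$:

- **(A1)** With respect to a probability measure $\lambda$, the law of $X_1$ and the kernel $K$ have densities $k_1$ and $k$ with values in $[\varepsilon,1/\varepsilon]$. Moreover $G_t(x)\ge\varepsilon G_t(\tilde x)>0$ for all $t,x,\tilde x$.
- **(A2)** The functions $\alpha_t,\beta_t,b_t$ are bounded by $1/\varepsilon$, and $\|A_t\|\le1-\varepsilon$.

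Both methods take $\alpha_t=\nabla G_t/G_t$. Their other coefficients are:

| | $b_1$ | $b_t$, $t\ge2$ | $A_t$ | $\beta_t$ |
|---|---|---|---|---|
| IPA | $\nabla X_1$ | $\nabla F$ | $F'$ | $G_t'/G_t$ |
| Score | $\nabla\log k_1$ | $\nabla\log k$ | $0$ | $1$ |

In each case $Q(R_n)=\nabla\ell_n$, provided differentiation and integration commute.

---
**Algorithm 1** Particle estimation of $Q(R_n)$

**for** $t=1$ **to** $n$, independently for each $i\in\{1,\dots,N\}$, **do**

- **Sampling:** If $t=1$, draw $\xi_1^i$ from the model. Otherwise draw a parent $a=a_t^i$ with probabilities $w_{t-1}^{1:N}$, draw $u\sim\nu$, and set $\xi_t^i=(x_{t-1}^a,u,F(x_{t-1}^a,u))$. Let $x_t^i$ be the last component of $\xi_t^i$.
- **Update:** Compute $z_t^i$ and $s_t^i$ from $\xi_t^i$ and $z_{t-1}^a$ by (2). Set $r_t^i=r_{t-1}^a+s_t^i$. At $t=1$ the inherited values are zero.
- **Weighting:** Once all particles have moved, set $w_t^i=G_t(x_t^i)/\sum_jG_t(x_t^j)$.

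**end for**

RETURN:
$$J_n^N=\sum_{t=1}^n\Big(\sum_iw_t^ir_t^i-\frac1N\sum_i(r_t^i-s_t^i)\Big),\qquad H_n^N=\sum_iw_n^ir_n^i.$$

---

For IPA, $J_n^N$ is a rearrangement of the estimator in [CDM09, Algorithm 3], our particles being taken before resampling. For Score, $H_n^N$ is the path-based estimator of [PDS11]. We treat both through
$$J^\kappa\triangleq\kappa J_n^N+(1-\kappa)H_n^N,\qquad\kappa\in[0,1].$$

Let $\pi_{t|t-1}$ be the predictive law of $X_t$, and let $h_t$ be the density with respect to $\pi_{t|t-1}$ of the law of $X_t$ under $Q$. Then $h_n\propto G_n$ and $h_t\propto G_t\,Kh_{t+1}$, so $\varepsilon^3\le h_t\le\varepsilon^{-3}$. The variance will be expressed through
$$\chi_t\triangleq\pi_{t|t-1}(h_t^2)-1,\qquad v_t\triangleq\operatorname{Cov}_Q(s_t,R_n).$$

Constants $C<\infty$ and $\rho<1$, and those hidden in $O(\cdot)$, depend only on $\varepsilon$ and the dimension of $Z_t$. They may change between lines.

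### 3.2 Conditioning on the positions

Let $\mathcal X_t$ be generated by all positions up to time $t$, and let $\mathcal X=\mathcal X_n$. A bar denotes expectation given $\mathcal X$. The **link** of particle $(t,i)$ consists of its parent and its input.

Given the past, the pairs (position, link) at time $t$ are i.i.d., with a law that depends only on the positions at time $t-1$. Factorizing this law shows that, given $\mathcal X$, *all links are independent*, with
$$\mathbb P(a_t^i=j\mid\mathcal X)=B_t(i,j)\triangleq\frac{w_{t-1}^jk(x_{t-1}^j,x_t^i)}{\sum_{j'}w_{t-1}^{j'}k(x_{t-1}^{j'},x_t^i)}\in\Big[\frac{\varepsilon^3}N,\frac1{\varepsilon^3N}\Big]. \tag{3}$$
Given also the parent, the input has its conditional law given the two endpoints of the step. By (3), $B_t$ contracts by a factor $\rho$ both the oscillation of functions and the $\ell^1$ norm of row vectors with zero sum.

Draw $\iota_n$ from $w_n$, and let $\iota_t$ be its ancestor at time $t$. Write $Q^N$ for the law, given $\mathcal X$, of the steps along this **single lineage**. The law $m_t$ of $\iota_t$ given $\mathcal X$ satisfies $m_n=w_n$ and $m_{t-1}=m_tB_t$.

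**Lemma 1.** *Let $f$ be a bounded function of arbitrary sequences of $n$ steps, which changes by at most $d_l$ when only step $l$ changes. Then*
$$|\mathbb EQ^N(f)-Q(f)|\le\frac{C\|d\|_1}N,\qquad \mathbb E\big(Q^N(f)-Q(f)\big)^2\le C\Big(\frac{\|d\|_2^2}N+\frac{\|d\|_1^2}{N^2}\Big).$$

*Proof.* Generate a path with $X_t=x$ as follows. Draw later positions from the exact posterior kernels, proportional to $k(\cdot,\tilde x)h_l(\tilde x)$. Draw earlier positions from (3), with $x$ in place of $x_t^i$ at the first move. Then draw the inputs given the positions.

Let $T_t(x)$ be the expectation of $f$ for this path. The function $T_t$ is $\mathcal X_{t-1}$-measurable. All the kernels satisfy a uniform Doeblin condition, so coupling two such paths gives
$$\operatorname{osc}T_t\le\delta_t\triangleq C\sum_l\rho^{|l-t|}d_l.$$

Set $\Phi_0=Q(f)$ and $\Phi_t=\sum_i(h_tT_t)(x_t^i)/\sum_ih_t(x_t^i)$, so that $\Phi_n=Q^N(f)$. If $\mu_t$ is the law of $x_t^i$ given $\mathcal X_{t-1}$, then $\Phi_{t-1}=\mu_t(h_tT_t)/\mu_t(h_t)$. This is immediate for $t=1$. For $t\ge2$, both sides draw $(j,x)$ proportionally to $w_{t-1}^jk(x_{t-1}^j,x)h_t(x)\lambda(dx)$ and extend the path in the same way.

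Hence $\Phi_t-\Phi_{t-1}=\Xi/\Upsilon$, where $\Xi$ and $\Upsilon$ are averages of $N$ conditionally i.i.d. variables. Those in $\Xi$ are centred and bounded by $C\delta_t$. Those in $\Upsilon$ have mean one and lie in $[1/C,C]$. The conditional second moment of the ratio is at most $C\delta_t^2/N$. Its conditional mean is that of $\Xi(1/\Upsilon-1)$, which is at most $C\delta_t/N$ in absolute value. Sum the martingale parts and the means separately, using $\|\delta\|_p\le C\|d\|_p$ for $p=1,2$. $\square$

By (A2), $|s_t|\le C$, and changing step $l\le t$ changes $s_t$ by at most $C\rho^{t-l}$. Starting from $\mathcal X$, reveal $\iota_n$ and then the links at times $n,n-1,\dots,1$. Denote the resulting martingale increments of a functional of the single lineage by $\Delta_{n+1},\Delta_n,\dots,\Delta_1$. Coupling the unrevealed parts of two lineages gives
$$|\Delta_ls_t|\le C\sum_{t'\le\min(l,t)}\rho^{l-t'}\rho^{t-t'}\le C\rho^{|l-t|},\qquad|\Delta_lR_n|\le C. \tag{4}$$
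By orthogonality,
$$|\operatorname{Cov}(s_t,s_l)|\le C\rho^{|l-t|} \tag{5}$$
under $Q^N$. The same argument with the exact backward kernels proves (5) under $Q$.

**Lemma 2.** *Let $c_t^N\triangleq N\sum_jm_t(j)^2$ and $v_t^N\triangleq\operatorname{Cov}_{Q^N}(s_t,R_n)$. Then $1\le c_t^N\le C$, $|v_t^N|+|v_t|\le C$, and*
$$\mathbb E|c_t^N-1-\chi_t|\le\frac C{\sqrt N},\qquad\mathbb E|v_t^N-v_t|\le\frac{C\log N}{\sqrt N}\qquad(N\ge2).$$

*Proof.* The deterministic bounds follow from (3) and (5). Applying Lemma 1 to $s_t$, $s_l$ and $s_ts_l$, and using (5), bounds the mean absolute error on each covariance by $C\min(N^{-1/2},\rho^{|l-t|})$. Summing over $l$ proves the second estimate.

Let $\eta_t^N$ be the empirical law of $x_t^{1:N}$. Lemma 1, with horizon $t$ and $G_t$ replaced by $1$, gives
$$\mathbb E|(\eta_t^N-\pi_{t|t-1})(f)|\le C\|f\|_\infty/\sqrt N.$$
This settles the case $c_n^N=\eta_n^N(G_n^2)/\eta_n^N(G_n)^2$.

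For $t<n$, set $\varphi(x,\tilde x)=G_t(x)k(x,\tilde x)/\pi_{t|t-1}(G_tk(\cdot,\tilde x))$ and $\varphi_i=\varphi(\cdot,x_{t+1}^i)$. These functions lie in $[1/C,C]$, and
$$c_t^N=\sum_{i,j}m_{t+1}(i)m_{t+1}(j)\frac{\eta_t^N(\varphi_i\varphi_j)}{\eta_t^N(\varphi_i)\,\eta_t^N(\varphi_j)}.$$
Since $m_{t+1}\le C/N$, the diagonal contributes $O(1/N)$. For $i\ne j$, the pair $(x_{t+1}^i,x_{t+1}^j)$ has density at most $\varepsilon^{-2}$ given $\mathcal X_t$. So replacing $\eta_t^N$ by $\pi_{t|t-1}$ costs $O(N^{-1/2})$ in $L^1$, and yields
$$\int\big[Q^N(\varphi(x,X_{t+1}))\big]^2\,\pi_{t|t-1}(dx).$$
Finally $Q(\varphi(x,X_{t+1}))=h_t(x)$, and Lemma 1 applies for each $x$. $\square$

## 4 Variance analysis in HMMs

### 4.1 Decomposition along the genealogy

Attach to each particle the column vector $\zeta_t^i=(r_t^i-s_t^i,\ z_t^i)$. For $t\ge2$ and $a=a_t^i$,
$$\zeta_t^i=M_t^i\zeta_{t-1}^a+o_t^i,\qquad M_t^i=\begin{pmatrix}1&\beta_{t-1}(x_{t-1}^a)\\0&A_t(\xi_t^i)\end{pmatrix},\qquad o_t^i=\begin{pmatrix}\alpha_{t-1}(x_{t-1}^a)\\b_t(\xi_t^i)\end{pmatrix}.$$
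Set $\omega_t^i=\kappa(w_t^i-1/N)$ for $t<n$, and $\omega_n^i=w_n^i-\kappa/N$. Up to an $\mathcal X$-measurable term,
$$J^\kappa=\sum_{t,i}e_t^i\zeta_t^i,\qquad e_t^i\triangleq\big(\omega_t^i,\ (\omega_t^i+\kappa/N)\beta_t(x_t^i)\big),\qquad|e_t^i|\le C/N.$$
The total coefficient of $\zeta_t^i$, including its effect on descendants, is the row vector $P_t^i$ given by
$$P_n^i=e_n^i,\qquad P_{t-1}^j=e_{t-1}^j+\sum_i\mathbf 1\{a_t^i=j\}P_t^iM_t^i. \tag{6}$$

Let $\mathcal H_t$ be generated by $\mathcal X$ and the links at times $\ge t$. Then $P_t$ is $\mathcal H_{t+1}$-measurable, and
$$\mathbb E[J^\kappa|\mathcal H_t]-\mathbb E[J^\kappa|\mathcal H_{t+1}]=\sum_iP_t^iD_t^i,\qquad D_t^i\triangleq M_t^i\bar\zeta_{t-1}^{a_t^i}+o_t^i-\bar\zeta_t^i,$$
with $D_1^i=\zeta_1^i-\bar\zeta_1^i$. Given $\mathcal H_{t+1}$, the $D_t^i$ are independent and centred. They are also bounded by $C$. Indeed $z_t^i$ is bounded, and the oscillation in $i$ of the first coordinate of $\bar\zeta_t^i$ satisfies $\operatorname{osc}_t\le\rho(\operatorname{osc}_{t-1}+C)$.

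Define $S_t^i\triangleq\mathbb E[P_t^{i\top}P_t^i|\mathcal X]$ and $\Gamma_t^i\triangleq\mathbb E[D_t^iD_t^{i\top}|\mathcal X]$. We obtain the exact identity
$$\operatorname{Var}(J^\kappa|\mathcal X)=\sum_{t,i}\operatorname{tr}(S_t^i\Gamma_t^i). \tag{7}$$

The same computation applies to $R_n$ along the single lineage. Its coefficients $\hat P_t^i$ follow (6) without the terms $e_{t-1}^j$, starting from $\hat P_n^i=\mathbf 1\{\iota_n=i\}(1,\beta_n(x_n^i))$. They are bounded, vanish for $i\neq\iota_t$, and have first coordinate $1$ at $\iota_t$. Their second-moment matrices $\hat S_t^i$ therefore have top-left entries $m_t(i)$, and
$$\sum_i\|\hat S_t^i\|\le C,\qquad\mathbb E[(\Delta_tR_n)^2|\mathcal X]=\sum_i\operatorname{tr}(\hat S_t^i\Gamma_t^i). \tag{8}$$

Let $p_t^i$ be the first coordinate of $P_t^i$, and set
$$q_t^i\triangleq\mathbb E[(p_t^i)^2|\mathcal X],\qquad \mathsf q_t\triangleq\sum_iq_t^i,\qquad \mathsf q_{n+1}\triangleq0.$$
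For $\kappa=0$, $\mathsf q_t$ is the conditional probability that two independent draws from $w_n$ have the same ancestor at time $t$. The next lemma says that, in second moments, the whole genealogy acts as $\mathsf q_t$ times a single lineage.

**Lemma 3.** *There is $N_0$, depending only on $\varepsilon$ and the dimension, such that for $N\ge N_0$ and $t\le n$,*
$$\sum_i\|S_t^i-\mathsf q_t\hat S_t^i\|\le\frac CN,\qquad|\mathsf q_t-\mathsf q_{t+1}|\le\frac CN,\qquad\mathsf q_t\le C, \tag{9}$$
$$\mathsf q_t=\Big(1-\frac{c_t^N}N\Big)\mathsf q_{t+1}+\|\bar p_t\|_2^2+O(N^{-2}), \tag{10}$$
$$\mathbb E\big|N\|\bar p_t\|_2^2-\chi_t-(1-\kappa)^2\big|\le C/\sqrt N. \tag{11}$$

*Proof.* Let $\Lambda=1+\max_t\sum_i\operatorname{tr}S_t^i$, which is finite. We track the dependence on $\Lambda$ and bound it at the end.

*Step 1: means.* Let $\mathbf u$ be the uniform probability vector, and set $\tilde p_t=\bar p_t-m_t+\kappa\mathbf u$. By (6),
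$$\tilde p_n=0,\qquad\tilde p_{t-1}=\tilde p_tB_t+\kappa(w_{t-1}-\mathbf uB_t).$$
These vectors have zero sum, so $\|\tilde p_t\|_1\le C$. By (3), all entries of $\tilde p_t$ and $\bar p_t$ are then $O(1/N)$.

Given $\mathcal X_{t-1}$, the number $(\mathbf uB_t)(j)$ is an average of $N$ i.i.d. variables with mean $w_{t-1}^j$, bounded by $C/N$. Hence $\mathbb E\|\tilde p_t\|_1\le C/\sqrt N$. Since
$$N\|\bar p_t\|_2^2=c_t^N-2\kappa+\kappa^2+O(\|\tilde p_t\|_1),$$
Lemma 2 gives (11).

*Step 2: linear statistics.* Take $\mathcal X$-measurable column vectors $\phi_t^i$ of norm at most $1$. For $l>t$, define $\phi_l^i=\mathbb E[M_l^i\phi_{l-1}^{a_l^i}|\mathcal X]$. Iterating (6) gives
$$\sum_iP_t^i\phi_t^i=\sum_{l\ge t}\sum_ie_l^i\phi_l^i+\sum_{l>t}\sum_iP_l^i\big(M_l^i\phi_{l-1}^{a_l^i}-\phi_l^i\big). \tag{12}$$
By (A2), the lower block of $\phi_l^i$ is $O(\rho^{l-t})$. By (3), its first coordinate is then bounded, with oscillation $O(\rho^{l-t})$ in $i$.

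As $\sum_i\omega_l^i=0$ for $l<n$, the first double sum in (12) is bounded. The terms of the second are centred and orthogonal given $\mathcal X$, and the brackets are $O(\rho^{l-t})$. Therefore
$$\mathbb E\Big[\Big(\sum_iP_t^i\phi_t^i\Big)^2\Big|\mathcal X\Big]\le C\Lambda. \tag{13}$$

*Step 3: comparison with one lineage.* For an $\mathcal X$-measurable array $S$ of symmetric matrices, define
$$(\mathcal T_tS)^j=\sum_i\mathbb E\big[\mathbf 1\{a_t^i=j\}M_t^{i\top}S^iM_t^i\,\big|\,\mathcal X\big].$$
Then $\hat S_{t-1}=\mathcal T_t\hat S_t$.

Given $\mathcal H_{t+1}$, the summands in (6) are independent. Their means are $P_t^iL^{ij}$, where $L^{ij}=\mathbb E[\mathbf 1\{a_t^i=j\}M_t^i|\mathcal X]$ has norm at most $C/N$. Writing $x^{\otimes2}=x^\top x$, we get
$$S_{t-1}^j-(\mathcal T_tS_t)^j=\mathbb E\Big[\Big(e_{t-1}^j+\sum_iP_t^iL^{ij}\Big)^{\otimes2}-\sum_i(P_t^iL^{ij})^{\otimes2}\,\Big|\,\mathcal X\Big].$$
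By (13), this is $O(\Lambda/N^2)$. The map $\mathcal T_t$ acts on top-left entries as $B_t$, so it preserves their sum. Thus $|\mathsf q_{t-1}-\mathsf q_t|\le C\Lambda/N$. Also $\mathsf q_n\le C/N$.

It follows that $E_t=S_t-\mathsf q_t\hat S_t$ satisfies $\sum_j\|E_{t-1}^j-(\mathcal T_tE_t)^j\|\le C\Lambda/N$. Let $\epsilon_t^0,\epsilon_t^1,\epsilon_t^2$ be the sums over particles of the norms of the top-left, top-right and bottom-right blocks of $E_t$. The top-left entries of $E_t$ sum to zero. The triangular form of $M_t^i$ therefore gives
$$\begin{aligned}\epsilon_{t-1}^0&\le\rho\epsilon_t^0+C\Lambda/N,\\ \epsilon_{t-1}^1&\le\rho\epsilon_t^1+C\epsilon_t^0+C\Lambda/N,\\ \epsilon_{t-1}^2&\le\rho\epsilon_t^2+C(\epsilon_t^0+\epsilon_t^1)+C\Lambda/N.\end{aligned}$$
All three are $O(1/N)$ at $t=n$. Hence
$$\sum_i\|S_t^i-\mathsf q_t\hat S_t^i\|\le C\Lambda/N. \tag{14}$$

*Step 4: the coalescence rate.* Take an $\mathcal X$-measurable $\psi\in\mathbb R^N$, and set $\psi_t=\psi$ and $\psi_l=B_l\psi_{l-1}$. Let $W_l^i$ be the variance of $\psi_{l-1}$ under $B_l(i,\cdot)$, so that $W_l^i\le C\rho^{l-t}\|\psi\|_\infty^2$. Identity (12) with $\phi_t^i=(\psi^i,0)$, and the law of total variance along the single lineage, give respectively
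$$\operatorname{Var}(p_t\psi|\mathcal X)=\sum_{l>t}\sum_iq_l^iW_l^i,\qquad\operatorname{Var}_{m_t}(\psi)=\sum_{l>t}\sum_im_l(i)W_l^i+\operatorname{Var}_{m_n}(\psi_n).$$
By Step 3,
$$\sum_i|q_l^i-\mathsf q_tm_l(i)|\le\frac{C\Lambda(1+l-t)}N,\qquad\mathsf q_t\le\frac{C\Lambda(1+n-t)}N.$$
Since $\operatorname{Var}_{m_n}(\psi_n)\le C\rho^{n-t}\|\psi\|_\infty^2$, we deduce
$$\operatorname{Var}(p_t\psi|\mathcal X)=\mathsf q_t\operatorname{Var}_{m_t}(\psi)+O(\Lambda\|\psi\|_\infty^2/N).$$

Now choose $\psi=B_t(\cdot,j)$, for which $m_t\psi=m_{t-1}(j)$ and $\|\psi\|_\infty\le C/N$. Conditioning (6) on $\mathcal H_{t+1}$ and using (14),
$$\begin{aligned}q_{t-1}^j&=(\bar p_{t-1}^j)^2+\operatorname{Var}(p_t\psi|\mathcal X)+\sum_iq_t^i\psi^i(1-\psi^i)\\&=(\bar p_{t-1}^j)^2+\sum_iq_t^iB_t(i,j)-\mathsf q_t\,m_{t-1}(j)^2+O(\Lambda/N^3).\end{aligned}$$
Summing over $j$ gives (10) with remainder $O(\Lambda/N^2)$. At $t=n$, (10) is exact.

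Finally, $1\le c_t^N\le N$ and $\|\bar p_t\|_2^2\le C/N$, so this recursion yields $\mathsf q_t\le C+C\Lambda/N$. By (14), $\Lambda\le C+C\Lambda/N$. Hence $\Lambda\le C$ once $N\ge N_0$, which proves (9) and (10). $\square$

### 4.2 Variance for a given record

Relations (10) and (11) lead to the deterministic sequence
$$q_{n+1}=0,\qquad q_t=\Big(1-\frac{1+\chi_t}N\Big)q_{t+1}+\frac{\chi_t+(1-\kappa)^2}N. \tag{15}$$
We enlarge $N_0$ so that $N_0\ge\varepsilon^{-3}\ge1+\chi_t$. Then $0\le q_t\le C\tau$ and $|q_t-q_{t+1}|\le C/N$.

**Proposition 1.** *Assume (A1)–(A2), and set $\mathcal E=n/N+n\tau\log N/\sqrt N$. For every record, every $n$, every $N\ge N_0$ and every $\kappa\in[0,1]$,*
$$\sum_{t=1}^nq_tv_t-C\mathcal E\ \le\ \operatorname{Var}(J^\kappa)\ \le\ \mathbb E\big(J^\kappa-Q(R_n)\big)^2\ \le\ \sum_{t=1}^nq_tv_t+C\mathcal E+C\frac{n^2}{N^2}.$$
*Moreover $|\mathbb EJ^\kappa-Q(R_n)|\le Cn/N$.*

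*Proof.* By (7), (8) and (9),
$$\operatorname{Var}(J^\kappa|\mathcal X)=\sum_{l=1}^{n+1}\mathsf q_l\sum_{t=1}^n\mathbb E[\Delta_ls_t\,\Delta_lR_n|\mathcal X]+O(n/N).$$
By (4) and (9), replacing $\mathsf q_l$ by $\mathsf q_t$ costs at most $C\sum_{l,t}|l-t|\rho^{|l-t|}/N=O(n/N)$. Summing over $l$ then gives
$$\operatorname{Var}(J^\kappa|\mathcal X)=\sum_t\mathsf q_tv_t^N+O(n/N).$$
Subtract (15) from (10). Lemma 2 and (11) give
$$\mathbb E|\mathsf q_t-q_t|\le(1-1/N)\,\mathbb E|\mathsf q_{t+1}-q_{t+1}|+CN^{-3/2},$$
so $\mathbb E|\mathsf q_t-q_t|\le C\tau/\sqrt N$. Using Lemma 2 again,
$$\mathbb E\operatorname{Var}(J^\kappa|\mathcal X)=\sum_tq_tv_t+O(\mathcal E). \tag{16}$$
This proves the lower bound.

For the remaining claims, note that
$$\mathbb E[J^\kappa|\mathcal X]=Q^N(R_n)+\kappa\sum_{t=2}^n(w_{t-1}-\mathbf uB_t)\,\bar r_{t-1}.$$
The vector $\bar r_{t-1}$ is $\mathcal X_{t-1}$-measurable and has bounded oscillation. So each summand is, given $\mathcal X_{t-1}$, an average of $N$ bounded centred i.i.d. variables. The sum has mean zero and variance $O(n/N)$.

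Lemma 1 applies to $R_n$ with $d_l\le C$. It gives the bias bound, and
$$\mathbb E\big(\mathbb E[J^\kappa|\mathcal X]-Q(R_n)\big)^2\le C(n/N+n^2/N^2).$$
Adding (16) gives the upper bound. $\square$

### 4.3 Long observation records

We now assume that $\alpha_t$ and $\beta_t$ depend on time only through $y_t$, and that $A_t$ and $b_t$ do not depend on $t\ge2$. This is the case for IPA and Score. The data need not come from the model.

**Proposition 2.** *Suppose that (A1)–(A2) hold with one $\varepsilon$ for all observation values, and that the record is drawn from a stationary ergodic process. There are constants $V,\chi\ge0$ such that, for almost every record,*
$$\frac1n\operatorname{Var}_Q(R_n)\to V,\qquad\frac1n\sum_t\chi_t\to\chi,$$
*and, as $\min(n,N)\to\infty$,*
$$\operatorname{Var}(J^\kappa)\ \ge\ nV\,\frac{\chi+(1-\kappa)^2}{1+\chi}\,\Psi\Big((1+\chi)\frac nN\Big)-o(n\tau). \tag{17}$$
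*If also $n=o(N^2)$, the variance and the mean squared error both equal the main term of (17) up to $o(n\tau)$.*

*Proof.* Extend the data to a two-sided stationary sequence. Enlarging the observation window to the left leaves the forward posterior kernels inside it unchanged. Enlarging it to the right leaves the backward kernels unchanged. Both families satisfy a uniform Doeblin condition. Hence $\pi_{t|t-1}$, and the posterior law of any fixed block of steps around $t$, converge in total variation as both ends of the window recede. The convergence is uniform in the data.

By (5) and the geometric memory of $s_t$, the number $v_t$ converges uniformly as well. So does $\chi_t$, by the formula $h_t(x)=Q(\varphi(x,X_{t+1}))$ from the proof of Lemma 2. The limits are bounded stationary ergodic sequences. Let $V$ and $\chi$ be their means. The ergodic theorem gives the first two claims.

We next show that, for almost every record, all arrays $f_t$ with $|f_t|\le C\tau$ and $|f_{t+1}-f_t|\le C/N$ satisfy
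$$\sum_tf_t(v_t-V)=o(n\tau),\qquad\sum_tf_t(\chi_t-\chi)=o(n\tau). \tag{18}$$
Replace $v_t-V$ by its moving average over $L$ consecutive times. For fixed $L$, this costs $O(nL/N+L\tau)=o(n\tau)$. By the ergodic theorem, the mean absolute value of these moving averages converges as $n\to\infty$, to a number that vanishes as $L\to\infty$. This proves the first relation, and the second is proved in the same way.

Put $c=1+\chi$ and $\tilde c=\chi+(1-\kappa)^2$. The solution of (15) with $\chi_t$ replaced by $\chi$ is
$$q_t^*=\frac{\tilde c}c\big(1-(1-c/N)^{n+1-t}\big),\qquad\text{and}\qquad\sum_tq_t^*=\frac{\tilde c}c\,n\,\Psi(cn/N)+O(n/N).$$
We have
$$q_t-q_t^*=(1-c/N)(q_{t+1}-q_{t+1}^*)+(\chi_t-\chi)(1-q_{t+1})/N.$$
Solving this recursion and using (18),
$$\sum_t(q_t-q_t^*)=\sum_t(\chi_t-\chi)(1-q_{t+1})\frac{1-(1-c/N)^t}c=o(n\tau).$$
By (18) again, $\sum_tq_tv_t=V\sum_tq_t^*+o(n\tau)$. Finally $\mathcal E=o(n\tau)$ always, and $n^2/N^2=o(n\tau)$ when $n=o(N^2)$. Proposition 1 concludes. $\square$

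**Remark 1.** If $V>0$ and $n=o(N^2)$, then $\operatorname{Var}(J_n^N)/\operatorname{Var}(H_n^N)\to\chi/(1+\chi)$. The sum of increments used in [CDM09] thus improves on the terminal average by the same factor for every ratio $n/N$ in this range.

**Remark 2.** If $V\chi>0$ and $n,N\to\infty$, one run has mean squared error $o(n)$ if and only if $N/n\to\infty$. By Proposition 1, the average of $M$ independent runs has mean squared error $O(n/M+n^2/N^2)$. A budget of $n$ particles therefore gives an error of order $n$ in one run, but $O(n^{2/3})$ when split into $n^{1/3}$ runs.

## 5 Comparison of Score and IPA algorithms

### 5.1 A lower bound for every admissible simulator

In (17), only $V$ depends on the method and on the simulator. To compare its values, we make the following assumption.

- **(A3)** The data are generated by the model at $\theta$, and $g$ does not depend on $\theta$. The state space is convex with non-empty interior. The functions $F_\mu,F,k_1,k,g$ are continuously differentiable in the parameter and the state. Assumptions (A1)–(A2) hold for both methods, uniformly in the observations and in a neighbourhood of $\theta$.

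By (A1), the law of the data is absolutely continuous with respect to its stationary ergodic version, so Proposition 2 applies. It also applies to
$$R_n^\gamma=\gamma R_n^{\rm IPA}+(1-\gamma)R_n^{\rm Score},\qquad\gamma\in[0,1],$$
which has the form (2) after stacking the two vectors $Z_t$. Let $V_\gamma$ be its constant. In this section, $\mathbb E$ refers to the joint law of the inputs and the data.

**Proposition 3.** *Under (A3), the Fisher information rates of the observations and of the states,*
$$\mathcal I=\lim_n\tfrac1n\mathbb E(\nabla\ell_n)^2,\qquad\mathcal I_X=\lim_n\tfrac1n\mathbb E(R_n^{\rm Score})^2,$$
*exist. They satisfy $V_{\rm Score}=\mathcal I_X-\mathcal I$ and*
$$V_\gamma=\gamma^2V_{\rm IPA}+(1-\gamma)^2V_{\rm Score}-2\gamma(1-\gamma)\mathcal I,\qquad V_{\rm IPA}V_{\rm Score}\ge\mathcal I^2. \tag{19}$$
*If $\mathcal I>0$, then $\chi>0$ and, for almost every record, the IPA estimator satisfies*
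$$\liminf_{\min(n,N)\to\infty}\frac{\operatorname{Var}(J_n^N)}{n\,\Psi((1+\chi)n/N)}\ \ge\ \frac\chi{1+\chi}\cdot\frac{\mathcal I^2}{\mathcal I_X-\mathcal I}\ >0. \tag{20}$$
*The right-hand side is the same for all simulators of the model that satisfy (A3).*

*Proof.* The bounded logarithmic derivatives justify differentiating under the integrals. Hence both functionals have conditional mean $\nabla\ell_n$ given the data, and $\int g'(x,y)\,dy=0$.

The last identity shows that $R_n^{\rm IPA}=\sum_t(g'/g)(X_t,Y_t)Z_t$ has mean zero given the inputs. On the other hand, $R_n^{\rm Score}$ is a function of the inputs. So $\mathbb E[R_n^{\rm IPA}R_n^{\rm Score}]=0$, and
$$\mathbb E\operatorname{Cov}(R_n^{\rm IPA},R_n^{\rm Score}\mid Y_{1:n})=-\mathbb E(\nabla\ell_n)^2. \tag{21}$$
Since $|v_t|\le C$, bounded convergence gives $n^{-1}\mathbb E\operatorname{Var}(R_n^\gamma|Y_{1:n})\to V_\gamma$. Expanding this variance proves the existence of $\mathcal I$ and the identity in (19). The Cauchy–Schwarz inequality in (21) proves the inequality in (19). The law of total variance gives the claim on $\mathcal I_X$.

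For $t<n$, we have $G_t\propto h_t/Kh_{t+1}$, and the predictive densities lie in $[\varepsilon,1/\varepsilon]$. Hence $\operatorname{Var}_\lambda(\log G_t)\le C(\chi_t+\chi_{t+1})$. If $\chi=0$, the ergodic theorem then forces each $G_t$ to be constant $\lambda$-almost everywhere, almost surely. The posterior equals the prior, so $\nabla\ell_n=\mathbb ER_n^{\rm Score}=0$ and $\mathcal I=0$. Thus $\mathcal I>0$ implies $\chi>0$, and (20) follows from (17) and (19). $\square$

For $\mathcal I>0$, we get
$$\frac{V_{\rm IPA}}{V_{\rm Score}}\ge\Big(\frac{\mathcal I}{\mathcal I_X-\mathcal I}\Big)^2,$$
so IPA can win only if $\mathcal I<\mathcal I_X/2$. Minimizing (19) over $\gamma$ gives the best constant available by mixing the two methods:
$$\min_\gamma V_\gamma=\frac{V_{\rm IPA}V_{\rm Score}-\mathcal I^2}{V_{\rm IPA}+V_{\rm Score}+2\mathcal I}<\min(V_{\rm IPA},V_{\rm Score}).$$

### 5.2 An example showing sharpness

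Let $\psi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Set $\psi(x)=\psi_0(x/L)$ and $T(x)=\int_0^x\psi$. Consider, at $\theta=0$, the **truncated Gaussian location model**
$$X_{t+1}=U_t+\theta\psi(U_t),\qquad U_t\sim\mathcal N(0,1),$$
in which $Y_t$ given $X_t$ has the law $\mathcal N(T(X_t),\sigma^2)$ conditioned on $[-3L,3L]$. It satisfies (A3) for each $L$, with $\lambda=\mathcal N(0,1)$. The time steps are independent, and
$$s_t^{\rm Score}=X_t\psi(X_t)-\psi'(X_t),\qquad s_t^{\rm IPA}=\psi(X_t)^2\,\frac{Y_t-\mathbb E[Y_t|X_t]}{\sigma^2}.$$

Put $\mathcal J=\mathbb E(s_t^{\rm IPA})^2$, so that $V_{\rm IPA}=\mathcal J-\mathcal I$. As $L\to\infty$, we have $\mathcal I_X\to1$ and $\mathcal J\to\sigma^{-2}$. The Cauchy–Schwarz inequality and (19) give respectively the two sides of
$$\frac{(\mathbb E[s_t^{\rm Score}Y_t])^2}{\mathbb EY_t^2}\ \le\ \mathcal I\ \le\ \frac{\mathcal I_X\mathcal J}{\mathcal I_X+\mathcal J}.$$
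Both sides tend to $1/(1+\sigma^2)$. Consequently
$$\frac{V_{\rm IPA}V_{\rm Score}}{\mathcal I^2}\to1,\qquad\frac{\mathcal I}{\mathcal I_X}\to\frac1{1+\sigma^2},\qquad\frac{V_{\rm IPA}}{V_{\rm Score}}\to\sigma^{-4}.$$
So the constants in (19) and (20) cannot be increased. Taking $\sigma$ slightly above $1$ shows that the threshold $\mathcal I_X/2$ cannot be lowered.

## 6 Conclusions

Under (A1)–(A2) and with stationary ergodic data, the variances of the IPA and Score estimators follow one explicit curve in $n/N$. This curve is an asymptotic lower bound for all ratios, and it is exact when $n=o(N^2)$. The choice of method affects only the constant $V$. For a parameter of the dynamics in a well-specified model, the Fisher information bounds the product of the two constants from below.

The assumptions exclude the unbounded Gaussian examples of [CDM09]. The independence of the links also relies on multinomial resampling. We leave open the extension to non-compact models and to stratified resampling.
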